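# Multi-stage Convex Programs and Optimal Power Flow under Overlapping Disruptions: A Square-Root Law

Claude

*Autonomous unpublished manuscript*

## Abstract

We study multi-stage convex programs in which failures arrive at random times and may overlap. Enumerating the likely failure histories takes time exponential in $\Lambda$, the expected number of failures. We show that the right exponent is $\sqrt\Lambda$, provided that failures are independent, costs are bounded and Lipschitz, and an extra failure never lowers the cost of a plan.

A policy that adds up corrections for sets of at most $O((\sqrt\Lambda L^{3/2}+L^2)/\eta)$ failures is within a factor $1+\eta$ of optimal. Here $L$ is logarithmic in $1/\eta$ and in the ratio of the cost scale to the optimal cost. For fixed $\eta$, with size and cost ratio polynomial in $\Lambda$, such a policy is computed from $\exp(\tilde O(\sqrt\Lambda))$ deterministic subproblems. Under the randomized exponential time hypothesis, time $\exp(o(\sqrt\Lambda))$ is impossible even for linear programs. If independence is replaced by a one-at-a-time failure law, time $\exp(o(\Lambda))$ is impossible.

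The upper bound extends to multi-period optimal power flow on radial networks, with an explicit tolerance in the voltage and ramp-down limits. The lower bounds concern the general class of programs.

## 1 Introduction

Contingency planning for power networks is organized by the number of failures that a plan anticipates. An $N-1$ plan prepares a response to each single failure, and an $N-k$ plan prepares for combinations of $k$ failures. A large network in a storm sees many failures, and batteries link the responses over time. It is therefore natural to ask how large $k$ must be for a plan to be nearly optimal, and what such a plan costs to compute.

Yang and Nagarajan (2022) model repeated disruptions in a distribution network as a multi-stage convex program and solve it by stochastic dual dynamic programming (SDDP). In their model no disruption can start while another is under repair. They note that multi-component scenarios can be too numerous to handle. They also find, on a 123-bus case, that a policy trained on single failures costs only about 7% more than one trained on multi-component failures. This suggests that low-order information may control high-order failure patterns.

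Published complexity bounds do not capture such an effect. With $n$ possible failure events, truncating the scenario tree leaves $n^{O(\Lambda+L)}$ nodes. Bounds for SDDP are exponential in the state dimension (Lan 2022), including the recent bound that is linear in the horizon (Leclère 2026). The dimension-free bound of Barros and Guigues (2026) needs strong convexity and is exponential in the horizon. Sampled trees are also exponential in the horizon (Shapiro and Nemirovski 2005, Swamy and Shmoys 2012). Şen et al. (2026) obtain a horizon-independent accuracy exponent for the related class of nested conditional expectations. Polynomial, projected and constant-depth decision rules give tractable restrictions of the problem (Bampou and Kuhn 2011, Guigues and Henrion 2017, Guigues et al. 2020). We know of no published result that determines the degree needed for a given relative error in terms of the number of failures.

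In this paper we use a property that distinguishes failures from general noise: they only do harm. An operator may therefore act as though some working components had failed. About $\sqrt\Lambda$ such phantom failures are hidden by the natural fluctuation of the failure count, so they cost almost nothing. Averaging an optimal policy over them removes its interactions of order much above $\sqrt\Lambda$. We obtain three results.

- For independent failures and bounded, Lipschitz, convex costs that are monotone in the failure set, contingency order $\tilde O(\sqrt\Lambda/\eta)$ gives relative error $\eta$ (Theorem 5). The horizon, the dimension and the penalty for lost load affect the order only through a logarithm. The order is optimal up to a constant factor in the parameter range of Theorem 11.
- Under the randomized exponential time hypothesis, no algorithm can improve the exponent $\sqrt\Lambda$ by more than logarithmic factors (Theorem 9). For a one-at-a-time disruption law the exponent is at least $\Lambda$ (Proposition 10). Excluding overlaps can thus make the worst case harder.
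- The upper bound holds for the power flow model of Yang and Nagarajan (2022) with independent overlapping disruptions, a common voltage band, and slightly relaxed voltage and ramp-down limits (Theorem 7).

Several of our tools come from elsewhere. The closest precedent is the theorem of Bshouty and Tamon (1996) that monotone Boolean functions of $n$ bits are approximated in degree $O(\sqrt n)$. Optimal policies need not be monotone, so that theorem does not apply to them. Our averaging is the one-sided noise operator of Boolean analysis (Ahlberg et al. 2014, Lifshitz 2020), and fitting low-degree polynomials by convex optimization follows Kalai et al. (2008).

Exact stochastic programming is known to be hard (Dyer and Stougie 2006, Hanasusanto et al. 2016), and Condon et al. (1997) derive inapproximability of stochastic problems from proof systems. Our reduction uses the sum-check protocol of Lund et al. (1992). Its new ingredient is a monotone way to draw $\nu$ rounds of challenges from $O(\nu^2)$ expected independent failures. Both lower bounds borrow from the random monotone formulas of Talagrand (1996).

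Section 2 gives the models, Section 3 the algorithm and its analysis, and Section 4 the lower bounds.

## 2 Problem Formulation

**Nomenclature**

| Symbol | Meaning |
|---|---|
| $j\in[n]$ | failure event, with probability $p_j\in(0,1)$ and time $t_j\in\{1,\dots,T\}$ |
| $F\subseteq[n]$ | random set of events that occur |
| $\Lambda=\sum_jp_j$ | expected number of events |
| $x\in[0,1]^d$ | all decisions over the horizon |
| $\mathcal A_i$ | events whose time is no later than that of decision $i$ |
| $J(x,F)$ | total cost |
| $\eta\in(0,1]$ | relative accuracy |

A *policy* is a map $F\mapsto x(F)\in[0,1]^d$ in which $x_i(F)$ depends only on $F\cap\mathcal A_i$. The problem is

$$z^*=\min_{\text{policies }x}\ \mathbb E\,J(x(F),F).\tag{1}$$

We make the following assumptions.

**A.1** The events occur independently.

**A.2** Each $J(\cdot,F)$ is convex, takes values in $[0,M]$, and is $(M/d)$-Lipschitz in the $\ell_1$ norm.

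**A.3** If $F\subseteq G$, then $J(x,F)\le J(x,G)$ for all $x$.

One event may disable several components, so A.1 allows common-cause failures. We assume $z^*>0$ and that a bound $\kappa\ge M/z^*$ is given. Logarithms are natural. Set

$$L=\log(8\kappa/\eta),\qquad \sigma=2\sqrt{\Lambda L}+L,\qquad k^*=\lceil 6L\sigma/\eta\rceil.\tag{2}$$

**Definition 1.** *A contingency table of order $k$ is a map $g$ of the form*

$$g_i(F)=\sum_{S\subseteq F\cap\mathcal A_i,\ |S|\le k}\Delta_{i,S},\qquad i=1,\dots,d.$$

*Its policy clips each $g_i(F)$ to $[0,1]$.*

A table of order one is a nominal plan plus one correction for each observed failure. Order two adds corrections for pairs. A table is used on every history, including those with more than $k$ failures. It has at most $N_k=\sum_{r\le k}\binom nr\le(n+1)^k$ entries per decision.

### 2.1 The Distribution Network Model

We use the network constraints of Yang and Nagarajan (2022). The network is a rooted tree. Event $j$ takes a given set of lines and generators out of service in periods $t_j,\dots,t_j+\tau_j$.

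The vector $x$ contains battery ratings $u_b$, chosen at time 0. For each period it also contains generator outputs $(s^p,s^q)$, battery outputs $(z^p,z^q)$ and line flows $(P,Q)$. The convex cost $c(x)\ge0$ consists of linear rating costs, quadratic generation costs, and a penalty on the absolute active and reactive imbalance at each bus.

We write $x\in X(F)$ if there are squared voltages $V$, charges $w$ and pre-loss outputs $y$ satisfying the following in every period.

- A line out of service has zero flow. A line $ij$ in service has $P_{ij}^2+Q_{ij}^2\le W_{ij}^2$ and $V_j=V_i-2(R_{ij}P_{ij}+X_{ij}Q_{ij})$. All voltages lie in a common band $[\underline V,\bar V]$.
- A generator out of service has zero output. One in service has $0\le s^p\le\bar s$, has $s^q$ in a bounded closed interval containing 0, and satisfies $-R^D\le s^p_t-s^p_{t-1}\le R^U$ for $t\ge2$. Here $R^D,R^U\ge0$.
- A battery has $0\le u\le\bar u$, $\|(z^p,z^q)\|_2\le u$, $z^p\le\phi(y)$ and $w_t=w_{t-1}-y_t\Delta t\in[0,\bar I]$, with $w_0\in[0,\bar I]$ given. The curve $\phi$ is concave and piecewise linear, with $\phi(0)=0$ and slopes in $[1/a,a]$.

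The network problem minimizes $\mathbb E\,c(x(F))$ over policies with $x(F)\in X(F)$ for all $F$. It does not quite satisfy A.3, because a failure also switches off a voltage equation or a ramp-down limit.

Let $X_\delta(F)$ be the set obtained by widening the voltage band by $\delta(\bar V-\underline V)$ on each side and raising each $R^D$ by $\delta\bar s$. The next lemma is a quantitative form of relatively complete recourse.

**Lemma 1.** *For any $\delta\ge0$, a target $x\in\mathbb R^d$ can be repaired to a point $\hat x\in X_\delta(F)$, using in each period only the targets and events up to that period, so that*

$$\|\hat x-x^\circ\|_1\le4a^2T\,\|x-x^\circ\|_1\qquad\forall\,x^\circ\in X_\delta(F).$$

*Proof.* First clip $x$ to the box given by the variable bounds. This does not increase its distance to $x^\circ$. Keep $u$, and project each $s^q$ onto its current interval. Replace each period's flows by an $\ell_1$-nearest feasible flow vector, which at most doubles their error. Such a vector exists because zero flow is feasible.

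Project $s^p_t$ onto the interval allowed by the current service status and the previous repaired output. The endpoints are 1-Lipschitz in that output. Hence the error satisfies $e_t\le\max\{e_{t-1},|s^p_t-s^{p\circ}_t|\}$, and the total error grows by a factor of at most $T$.

For a battery, let $\tilde z_t$ be an $\ell_1$-nearest point to the target $z_t$ in the disc of radius $u$. Then

$$\|\tilde z_t-z_t^\circ\|_1\le2\|z_t-z^\circ_t\|_1+\sqrt2\,|u-u^\circ|.\tag{3}$$

Put $\tilde w_t=w_{t-1}-\phi^{-1}(\tilde z^p_t)\Delta t$, and let $w_t$ be its projection onto $[0,\bar I]$. If the shortage $b_t=(-\tilde w_t)^+$ is positive, lower the active output to $\phi(w_{t-1}/\Delta t)\ge0$. The result is feasible, and the reduction is at most $ab_t/\Delta t$.

Let $D_t=(w_t^\circ-w_t)^+$. Since $w_t^\circ\le w_{t-1}^\circ-\phi^{-1}(z_t^{p\circ})\Delta t$, each of the cases $\tilde w_t<0$, $\tilde w_t\in[0,\bar I]$ and $\tilde w_t>\bar I$ gives

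$$D_t+b_t\le D_{t-1}+a\,\Delta t\,|\tilde z^p_t-z_t^{p\circ}|.$$

Summing over $t$ shows that the final battery error is at most $(1+a^2)\sum_t\|\tilde z_t-z_t^\circ\|_1$. Together with (3), this proves the lemma. □

For the network problem we rescale the box to $[0,1]^d$ and take

$$M=\max\{\max c,\ 4a^2T\ell_0Dd\}.$$

Here $\ell_0$ is the $\ell_1$-Lipschitz constant of $c$ on the original box and $D$ is the longest side of that box. Thus $M$ is polynomial in the size and numerical data of the network.

## 3 A Contingency-Table Algorithm

### 3.1 The Algorithm

For problem (1), define on $\mathbb R^d$

$$\Psi(x,F)=\min_{x^\circ\in[0,1]^d}\Big\{J(x^\circ,F)+\frac Md\|x-x^\circ\|_1\Big\}.\tag{4}$$

For the network problem, replace $J$ by $c$ and minimize over $X_\delta(F)$. In both cases $\Psi$ is convex and $(M/d)$-Lipschitz, and it does not exceed the cost at feasible points. By A.2 or Lemma 1, the clipped or repaired version of $x$ costs at most $\Psi(x,F)$.

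A *subproblem* is the computation of a subgradient of (4). For networks this is one deterministic second-order cone program.

Let $F_j$ be the indicator of $j\in F$, and let

$$\chi_S(F)=\prod_{j\in S}\frac{F_j-p_j}{\sqrt{p_j(1-p_j)}}.$$

These functions are orthonormal by A.1. Tables of order $k$ are exactly the maps $g_i=\sum_{S\subseteq\mathcal A_i,\,|S|\le k}\alpha_{i,S}\chi_S$.

**Algorithm 1.** Start from $\alpha=0$ and repeat the following $K$ times.

1. Sample $F$ and evaluate the current table $g(F)$.
2. Compute $\gamma\in\partial\Psi(g(F),F)$.
3. Subtract $(KN_k)^{-1/2}(d/M)\gamma_i\chi_S(F)$ from each $\alpha_{i,S}$.

Return the average $\hat g$ of the $K$ tables evaluated.

This is averaged stochastic approximation (Nemirovski et al. 2009), and its analysis is standard.

**Lemma 2.** *Let $g^\circ$ be a table of order $k$ with $\sum_S(\alpha^\circ_{i,S})^2\le1$ for every $i$. Then, in expectation over the samples and a fresh $F$,*

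$$\mathbb E\,\Psi(\hat g(F),F)\le\mathbb E\,\Psi(g^\circ(F),F)+M\sqrt{N_k/K}.$$

*Proof.* The vector with entries $(d/M)\gamma_i\chi_S(F)$ is an unbiased subgradient of the convex function $\alpha\mapsto(d/M)\mathbb E\Psi$. Its expected squared norm is at most $dN_k$, and $\|\alpha^\circ\|_2^2\le d$. With step $\lambda=(KN_k)^{-1/2}$, telescoping $\|\alpha-\alpha^\circ\|_2^2$ bounds the average gap by

$$\frac d{2\lambda K}+\frac{\lambda dN_k}2=d\sqrt{N_k/K}.$$

Multiply by $M/d$ and apply convexity. □

### 3.2 Proof of the Square-Root Bound

Fix $\varepsilon>0$ and define $p'_j$ by

$$\frac{p'_j}{1-p'_j}=e^\varepsilon\frac{p_j}{1-p_j}.$$

Independently of $F$, draw a set $F'$ of *phantom failures* that contains each $j$ independently with probability

$$\beta_j=\frac{p'_j-p_j}{1-p_j}\le(e^\varepsilon-1)p_j.\tag{5}$$

Then $G=F\cup F'$ has independent coordinates with probabilities $p'_j$.

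**Lemma 3.** *For any policy $x$, the map $\bar x(F)=\mathbb E[x(G)\mid F]$ is a policy. For every $k$ there is a table $g^\circ$ of order $k$, satisfying the condition of Lemma 2, with*

$$\mathbb E\,|g_i^\circ(F)-\bar x_i(F)|\le\tfrac12e^{-\varepsilon(k+1)/2}\qquad\forall\,i.$$

*Proof.* The value $x_i(G)$ depends only on $F\cap\mathcal A_i$ and $F'$, so $\bar x$ is a policy. Let $\chi'_S$ be the basis for the probabilities $p'$, and expand $x_i=\sum_{S\subseteq\mathcal A_i}\xi_S\chi'_S$. Since $x_i\in[0,1]$, we have $\sum_S\xi_S^2\le1$ and $\sum_{S\ne\emptyset}\xi_S^2\le1/4$.

For a single event,

$$\mathbb E[G_j-p'_j\mid F]=\frac{1-p'_j}{1-p_j}(F_j-p_j).$$

Normalizing and using independence gives

$$\mathbb E[\chi'_S(G)\mid F]=e^{-\varepsilon|S|/2}\chi_S(F).$$

Hence $\bar x_i=\sum_Se^{-\varepsilon|S|/2}\xi_S\chi_S$. Let $g^\circ_i$ keep the terms with $|S|\le k$. Its mean squared error is at most $e^{-\varepsilon(k+1)}/4$, and the Cauchy–Schwarz inequality finishes the proof. □

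The next lemma shows how many phantom failures can be added at small relative cost.

**Lemma 4.** *Let $\varepsilon=\eta/(3\sigma)$. Every function $h:2^{[n]}\to[0,M]$ satisfies*

$$\mathbb E\,h(G)\le(1+\eta/2)\,\mathbb E\,h(F)+Me^{-L}.$$

*Proof.* By Jensen's inequality,

$$\frac{\Pr(G=S)}{\Pr(F=S)}=\frac{e^{\varepsilon|S|}}{\mathbb E\,e^{\varepsilon|F|}}\le e^{\varepsilon(|S|-\Lambda)}.$$

When $|S|\le\Lambda+\sigma$, this is at most $e^{\eta/3}\le1+\eta/2$. It remains to show that $\Pr(|G|>\Lambda+\sigma)\le e^{-L}$.

Since $L>2$, we have $\varepsilon\le1/6$ and $e^\varepsilon\le1+1.1\varepsilon$. The mean $\Lambda'=\mathbb E|G|\le e^\varepsilon\Lambda$ therefore satisfies $\Lambda'\le1.2\Lambda$ and $\Lambda'\le\Lambda+0.2\sqrt{\Lambda L}$. Bernstein's inequality gives

$$\Pr\big(|G|>\Lambda'+\sqrt{2\Lambda'L}+2L/3\big)\le e^{-L},$$

and this threshold is at most $\Lambda+\sigma$. □

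**Theorem 5.** *Suppose that A.1–A.3 hold. Run Algorithm 1 with $k=k^*$ and $K=\lceil16N_k\kappa^2/\eta^2\rceil$. The policy of the returned table has expected cost at most $(1+\eta)z^*$. In particular, a $(1+\eta)$-optimal table exists of order*

$$k^*=O\big((\sqrt\Lambda\,L^{3/2}+L^2)/\eta\big).$$

*Proof.* Take $\varepsilon=\eta/(3\sigma)$. Let $x^*$ be an optimal policy and let $\bar x$ be its average from Lemma 3. Convexity and then monotonicity give

$$J(\bar x(F),F)\le\mathbb E[J(x^*(G),F)\mid F]\le\mathbb E[J(x^*(G),G)\mid F].\tag{6}$$

Apply Lemma 4 to $h(S)=J(x^*(S),S)$. Since $Me^{-L}\le\eta z^*/8$,

$$\mathbb E\,\Psi(\bar x(F),F)\le(1+5\eta/8)z^*.\tag{7}$$

We have $\varepsilon k^*/2\ge L$. Passing from $\bar x$ to the table of Lemma 3 therefore adds at most $Me^{-L}/2\le\eta z^*/16$. Lemma 2 adds at most $\eta z^*/4$. The total is below $(1+\eta)z^*$, and $\Psi$ bounds the cost of the clipped table. □

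If $\eta$ is fixed and $n,d,\kappa$ are polynomial in $\Lambda$, the algorithm uses $\exp(O(\sqrt\Lambda\log^{5/2}\Lambda))$ subproblems and arithmetic operations. Every policy costs at least $z^*$, so Markov's inequality and repetition give a good policy with high probability. Simulating the candidates selects one and estimates $z^*$ within the same bound.

The dependence on $\Lambda$ is needed only at exceptional failure rates.

**Corollary 6.** *Suppose that A.1–A.3 hold and $\zeta>0$. Multiply all failure odds by $e^\theta$. For all $\theta\ge0$ outside a set of Lebesgue measure at most $\zeta$, some table of order $\lceil6L^2/(\eta\zeta)\rceil$ is $(1+\eta)$-optimal for the resulting problem.*

*Proof.* Let $z^*(\theta)$ be the optimal value. Apply (6) and Lemma 3 to a policy that is optimal at $\theta+\varepsilon$. This shows that $z^*(\theta)$ is nondecreasing, and that at $\theta$ some table of order $k$ costs at most

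$$z^*(\theta+\varepsilon)+\tfrac M2e^{-\varepsilon(k+1)/2}.$$

Since $M/\kappa\le z^*(\theta)\le M$,

$$\int_0^\infty\log\frac{z^*(\theta+\varepsilon)}{z^*(\theta)}\,d\theta\le\varepsilon L.$$

The ratio thus exceeds $1+\eta/2$ on a set of measure at most $3\varepsilon L/\eta$. Take $\varepsilon=\eta\zeta/(3L)$. □

### 3.3 Distribution Networks

Let $\pi_{et}$ be the sum of $p_j$ over the events that disable component $e$ in period $t$. Let $\mu$ be the largest of two kinds of numbers: the values $\pi_{et}$ for generators, and the sums of $\pi_{et}$ over the lines of a path from the root. Thus $\mu$ counts expected outages on one path at one time, whereas $\Lambda$ covers the whole network and horizon.

**Theorem 7.** *Consider the network problem of Section 2.1 under A.1, with optimal value $z^*>0$ and $\kappa\ge M/z^*$. Let*

$$\delta=\frac{\eta\mu}\sigma\le\frac{\eta\mu}{2\sqrt\Lambda}.$$

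*Run Algorithm 1 with the parameters of Theorem 5 and apply the repair of Lemma 1. The resulting policy lies in $X_\delta(F)$ for every $F$ and has expected cost at most $(1+\eta)z^*$.*

*Proof.* Define $\bar x$ as before, and average the auxiliary variables $V,w,y$ in the same way. We show that $\bar x(F)\in X_\delta(F)$.

A component that is out under $F$ is also out under $G$, so its averaged flow or output is zero. The thermal, output, ramp-up, battery and voltage-band constraints are convex and hold for every $G$. They therefore hold for the average.

Now let component $e$ be in service under $F$ in period $t$. By (5), it is out under $G$ with conditional probability at most $1.1\varepsilon\pi_{et}\le\eta\pi_{et}/\sigma$.

For a generator, only this event can violate the ramp-down limit, and by at most $\bar s$. The average violates it by at most $\delta\bar s$.

For a line, only this event can violate the voltage equation. The flow is then zero, so the residual is at most $\bar V-\underline V$ in absolute value. Orient the lines away from the root. Subtract from each averaged voltage the averaged residuals of the in-service lines on its root path. This restores all voltage equations and moves each voltage by at most $\delta(\bar V-\underline V)$.

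It follows that $\Psi(\bar x(F),F)\le c(\bar x(F))\le\mathbb E[c(x^*(G))\mid F]$. Lemma 4 gives (7), and the rest of the proof of Theorem 5 applies. □

## 4 Lower Bounds

### 4.1 Running Time

The randomized exponential time hypothesis (rETH) says that no bounded-error algorithm decides 3-SAT on $\nu$ variables in time $2^{c\nu}$, for some $c>0$. By sparsification (Impagliazzo et al. 2001) and variable splitting (Tovey 1984), it rules out time $2^{o(\nu)}$ even for formulas in which each variable occurs at most three times.

We will make the operator act as the prover in a sum-check protocol. The difficulty is A.3: an extra failure may add a challenge but may not replace one. We therefore let the challenges form a critical branching process, and require an answer on every branch.

Fix $w=18$ and a large $\nu$. Let

$$b=\lceil(6\nu)^{1/w}\rceil,\qquad\rho=b^w,\qquad R=\{0,\dots,\rho-1\}.$$

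Each period $t=1,\dots,\nu$ has $w$ pools of $b\nu$ events, each of probability $1/b$. Hence

$$\Lambda=w\nu^2.$$

A *vertex* of layer $t$ consists of one event from each pool of period $t$. It is *open* if all of its events occur, which has probability $1/\rho$. Layer 0 is a single root.

For each vertex $v$ of layer $t-1$ and each $r\in R$, choose a vertex $\Gamma_t(v,r)$ of layer $t$ independently and uniformly. These choices become part of the instance. A word in $R^t$ then traces a path from the root. The word is *live* if all vertices on its path after the root are open.

Let $Z_t$ count the live words of length $t$. A *collision* occurs if two distinct live words end at the same vertex.

**Lemma 8.** *Let $C=30e^w$. For large $\nu$, with probability at least $4/5$ over $\Gamma$,*

$$\mathbb E_F Z_\nu^2\le C\nu,\qquad\Pr\nolimits_F(\text{collision})\le C\nu^{2-w}.$$

*Proof.* Average over both $\Gamma$ and $F$. Let $B_t=\mathbb EZ_t^2$. Let $A_t$ be the expected number of ordered pairs of live words of length $t$, possibly equal, with the same end vertex. Then $A_0=B_0=1$.

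Extend a live pair by letters $r,r'$. If the end vertices agree and $r=r'$, the common new vertex is open with probability $1/\rho$. These extensions contribute $A_{t-1}$ to both $A_t$ and $B_t$.

Otherwise the two new vertices are independent and uniform. Both are open with probability at most $\rho^{-2}(1+1/\nu)^w$. They are equal and open with probability $\rho^{-2}\nu^{-w}$. Therefore

$$B_t\le A_{t-1}+(1+1/\nu)^wB_{t-1},\qquad A_t\le A_{t-1}+\nu^{-w}B_{t-1}.$$

For large $\nu$, induction gives $A_t\le2$ and $B_t\le(1+1/\nu)^{wt}(1+2t)\le3e^w\nu$ for all $t\le\nu$.

A first collision must come from an extension of the second kind. Its probability is at most $\sum_t\nu^{-w}B_{t-1}\le3e^w\nu^{2-w}$. Apply Markov's inequality to both bounds. □

**Theorem 9.** *Assume rETH. There is a family of multi-stage linear programs satisfying A.1–A.3, with only right-hand sides random and with size and $\kappa$ polynomial in $\Lambda$, that has the following property. No randomized algorithm running in time $2^{o(\sqrt\Lambda)}$ returns a number in $[z^*,\Lambda z^*]$ with probability $2/3$ on every instance.*

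*Proof.* Take a formula on $\nu$ variables, each occurring at most three times. Choose $q$ uniformly among the first $10\nu$ primes above $\rho$. For large $\nu$ we have $q\le\nu^2$. A nonzero number of satisfying assignments has at most $\nu$ prime factors, so $q$ divides it with probability at most $1/10$.

Over $\mathbb F_q$, write a negated variable as $1-X_i$ and let

$$\Phi=\prod_{\text{clauses}}\Big(1-\prod_{\text{literals }l}(1-l)\Big),\qquad\Phi_t(r_1,\dots,r_t)=\sum_{y\in\{0,1\}^{\nu-t}}\Phi(r_1,\dots,r_t,y).$$

Each variable has degree at most three. Moreover $\Phi_{t-1}(\mathbf r)=\Phi_t(\mathbf r,0)+\Phi_t(\mathbf r,1)$, and $\Phi_0$ is the number of satisfying assignments modulo $q$. Fix $\Gamma$ satisfying Lemma 8.

*Construction.* At time $t<\nu$ the operator chooses $x_{v,f}\in[0,1]$ for every vertex $v$ of layer $t$ and every $f\in\mathbb F_q[X]$ of degree at most three. For $\alpha\in\mathbb F_q$, put

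$$I_v(\alpha)=\sum_{f(0)+f(1)=\alpha}x_{v,f},\qquad O_{v,r}(\alpha)=\sum_{f(r)=\alpha}x_{v,f}.$$

Call $(v,r)$ a *live arc* if it is the last step of a live word. We use three kinds of affine tests.

1. The test $1-I_{\rm root}(0)$ is always on.
2. For $v$ in layer $t-1$ with $t<\nu$, the test $O_{v,r}(\alpha)-I_{\Gamma_t(v,r)}(\alpha)$ is on when $(v,r)$ is live.
3. For $v$ in layer $\nu-1$, collect for each position the set of letters used by live words with last step $(v,r)$. Evaluate the formula for $\Phi$ on these sets, with each operation returning all possible sums, differences or products. The test $O_{v,r}(\alpha)$ is on when the arc is live and the resulting set contains a value other than $\alpha$.

A test of the third kind is on whenever a live word $\mathbf r$ with last step $(v,r)$ has $\Phi(\mathbf r)\ne\alpha$. If there is no collision, it is on only in that case.

Let $J^\circ$ be the maximum of zero and the tests that are on, and put $J=\nu^{2-w}+J^\circ$. Then $J$ is convex and 1-Lipschitz, and $0\le J^\circ\le q^3$. Both $d$ and $M/z^*$ are polynomial in $\nu$.

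Each switch is computed from $F$ by a monotone circuit of polynomial size. Indeed, liveness and the letter sets are reachability conditions, and each set operation is an OR of ANDs. Thus A.3 holds.

To obtain a linear program, give each gate a final-stage variable in $[0,1]$. Impose $\gamma\ge F_j$ at input $j$, impose $\gamma\ge\gamma',\gamma''$ at OR gates, and impose $\gamma\ge\gamma'+\gamma''-1$ at AND gates. The least solution consists of the gate values. Hence $J^\circ$ is the minimum of $\psi\ge0$ subject to these constraints and $\psi\ge h(x)-q^3(1-\gamma_h)$ for each test $h$ with switch $\gamma_h$.

*The case $\Phi_0=0$.* At a vertex of layer $t$ that ends exactly one live word $\mathbf r$, put weight one on $\Phi_{t+1}(\mathbf r,\cdot)$. Set all other weights to zero. This is a policy. It has $J^\circ=0$ unless there is a collision, and $J^\circ\le1$ always. Thus

$$z^*\le(1+C)\nu^{-16}.\tag{8}$$

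*The case $\Phi_0\ne0$.* Fix any policy. Draw a uniform word $(r_1,\dots,r_\nu)$ with path $v_0,\dots,v_\nu$. Draw the failures independently of it, and then force every vertex on the path to be open. Write $\tilde{\mathbb E}$ for expectation in this experiment. Every word is live with probability $\rho^{-\nu}$ under the original law, so

$$e:=\tilde{\mathbb E}J^\circ=\mathbb E[Z_\nu J^\circ].$$

Define the weights on false claims by

$$m_t=\sum_{\alpha\ne\Phi_t(r_1,\dots,r_t)}I_{v_t}(\alpha)\quad(0\le t<\nu),\qquad o_t=\sum_{\alpha\ne\Phi_t(r_1,\dots,r_t)}O_{v_{t-1},r_t}(\alpha)\quad(1\le t\le\nu),$$

and set $m_\nu=0$. The tests give $m_0\ge1-J^\circ$ and $m_t\ge o_t-qJ^\circ$ for $1\le t\le\nu$.

A polynomial counted in $m_{t-1}$ differs from $\Phi_t(r_1,\dots,r_{t-1},\cdot)$, so the two agree on at most three letters. The letter $r_t$ is independent of the earlier letters and of everything observed up to time $t-1$. Consequently

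$$\tilde{\mathbb E}o_t\ge(1-3/\rho)\,\tilde{\mathbb E}m_{t-1}.$$

Iterating and using $(1-3/\rho)^\nu\ge1/2$ gives $0\ge1/2-(1+\nu q)e$. Hence $e\ge1/(4\nu q)$.

By the Cauchy–Schwarz inequality, $e^2\le\mathbb EZ_\nu^2\cdot q^3\,\mathbb EJ^\circ$. Therefore

$$z^*\ge\frac1{16C\nu^3q^5}\ge\frac1{16C\nu^{13}}.\tag{9}$$

*Conclusion.* For large $\nu$, the bounds (8) and (9) differ by a factor greater than $\Lambda=18\nu^2$. Amplify the supposed algorithm to success probability $0.99$ by taking medians. It then decides satisfiability in time $2^{o(\nu)}$, with error probability at most $0.2+0.1+0.01<1/3$. This contradicts rETH. □

The branching process is what makes $\Lambda$ quadratic in $\nu$. It is unnecessary if failures exclude each other.

**Proposition 10.** *Replace A.1 by the law under which exactly one of a period's events occurs, uniformly and independently across periods. Under rETH, Theorem 9 then holds with $2^{o(\Lambda)}$ in place of $2^{o(\sqrt\Lambda)}$.*

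*Proof.* Give each period $\rho$ events, each forming one vertex, and let $\Gamma_t(v,r)$ be the $r$-th of them. Define $J$ as before, so that A.2 and A.3 hold. Exactly one word of each length is live, and its letters are independent and uniform.

If $\Phi_0=0$, then $z^*=\nu^{-16}$. Otherwise the bound on $e$ applies directly under the true law and gives $z^*\ge1/(4\nu q)$. Here $\Lambda=\nu$. □

This law is a special case of the $N-1$ disruption law of Yang and Nagarajan (2022), with a fixed recovery time and no wait before the next disruption.

### 4.2 Contingency Order

The next bound needs no complexity assumption.

**Theorem 11.** *There is an absolute constant $A_0$ with the following property. Let $0<\eta\le1/16$, let $A\ge\max\{A_0,1/\eta\}$, and let $\Lambda\ge\log A$ be an integer. Some instance satisfying A.1–A.3, with $\Lambda$ expected failures and $A\le M/z^*\le2A^3$, has no $(1+\eta)$-optimal table of order*

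$$k\le\min\Big\{\frac\Lambda2,\ \frac{\sqrt\Lambda\,(\log A)^{3/2}}{256\,\eta}\Big\}-3.$$

With $\kappa=2A^3$ we have $L=\Theta(\log A)$. In this range, the order in Theorem 5 is therefore optimal up to a constant factor whenever it is at most $\Lambda$.

*Proof.* Put $\lambda=\log A$, and let $w$ now be the integer part of the displayed minimum. Let $Y$ be Poisson with mean $\Lambda$, and set

$$s_0=\Lambda+\lceil\sqrt{\lambda\Lambda}/2\rceil,\qquad h=\lceil64\eta\sqrt{\Lambda/\lambda}\rceil,\qquad P_0=\Pr(Y\ge s_0).$$

For $s\ge\Lambda$, Stirling's bound gives $\Pr(Y=s)\ge e^{-(s-\Lambda)^2/\Lambda}/(e\sqrt s)$. Summing over $s_0\le s\le s_0+\sqrt\Lambda$ yields

$$P_0\ge\frac1{2e}e^{-(\sqrt\lambda/2+2)^2}\ge\frac1A$$

when $A_0$ is large. Beyond $s_0$, successive tail probabilities shrink by a factor of at most $\Lambda/s_0\le1-\frac14\sqrt{\lambda/\Lambda}$. Hence

$$\Pr(s_0\le Y<s_0+h)\ge(1-e^{-16\eta})P_0\ge8\eta P_0.\tag{10}$$

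Let $\pi_s=1-\exp(-\gamma\binom sw)$, with $\gamma$ chosen so that $\pi_{s_0}=1/A$. For $s_0\le s<s_0+h$,

$$\binom sw\Big/\binom{s_0}w\le e^{2w(h-1)/\Lambda}\le\sqrt A,$$

so $1/A\le\pi_s\le1/2$ in this window. The number $\bar z=\mathbb E\pi_Y$ lies in $[A^{-2},2P_0]$. By (10),

$$\mathbb E\min\{1,A\pi_Y\}\ge\bar z+4\eta P_0\ge(1+2\eta)\bar z.\tag{11}$$

Take $n$ events of probability $\Lambda/n$, all observed before a single decision $x\in[0,1]$. Declare each $w$-subset of events *critical*, independently with probability $1-e^{-\gamma}$. Let $f(F)$ indicate that $F$ contains a critical set, and put

$$J(x,F)=x+Af(F)(1-x).$$

Assumptions A.1–A.3 hold with $M=A$, and $z^*=\mathbb Ef(F)$.

Let $n\to\infty$ with the other parameters fixed. Averaged over the critical sets, $z^*$ tends to $\bar z$. The averaged cost of any fixed policy is at least $\mathbb E\min\{1,A\pi_{|F|}\}$, which tends to the left side of (11).

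Changing the status of one $w$-subset changes $z^*$, or the cost of a fixed policy, by at most $A(\Lambda/n)^w$. By McDiarmid's inequality, any fixed positive deviation from the mean has probability $\exp(-\Omega(n^w))$.

The policies $\mathbf 1[g>\theta]$, with $g$ of order $k$, are halfspaces on $2^n$ points in dimension $N_k$. There are $\exp(O(n^{k+1}))$ of them. Since $k\le w-2$, a union bound controls all their costs simultaneously.

Finally, the clipped table equals $\int_0^1\mathbf 1[g>\theta]\,d\theta$, and $J$ is affine in $x$. For large $n$, some choice of critical sets therefore gives $z^*\ge\bar z/2$ and makes every table of order $k$ cost more than $(1+\eta)z^*$. □

## 5 Conclusions

For convex programs with independent, monotone disruptions, both the contingency order and the exponent of the running time are governed by $\sqrt\Lambda$. The upper bound is a relative guarantee, and its order depends only polylogarithmically on the penalty for lost load. The matching bound on running time assumes rETH.

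The results have three limitations. The constants are too large for the guarantee to be useful on small test feeders, and we report no computations. The lower bounds are not built from radial networks, so those networks may admit faster methods; the instances of Theorem 11 also have very long descriptions. Finally, Theorem 7 relaxes the voltage and ramp-down limits, and we do not know whether that tolerance can be removed.

Proposition 10 shows that independence cannot simply be dropped. It remains open which dependent failure laws, including $N-1$ laws with long random waits, obey the square-root law.
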